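# THE PHASE TRANSITION AND THE EXACT MINIMAX RISK OF PRINCIPAL COMPONENTS FOR SPARSELY OBSERVED CURVES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Each of $n$ Gaussian random curves of fixed rank is observed, with independent Gaussian errors, at a fixed number $N\ge2$ of uniformly distributed points. The components lie in a periodic Sobolev ball of order $s>1/2$, and the error variance is an unknown function bounded by one. In rank one there is an explicit critical eigenvalue, of order $\{nN(N-1)\}^{-2s/(4s+1)}$. Below it, the worst-case correlation of every estimator with the eigenfunction tends to zero. Above it, a penalized spectral estimator has positive correlation. The critical eigenvalue is also the exact asymptotic minimax reconstruction risk. The risk formula extends to every fixed rank if the total signal variance tends to zero. In rank one, if the error variance is known to be identically one, then both the threshold and the minimax constant are strictly smaller for every $N$. The relative gain in risk vanishes as $N$ grows.

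*Key words and phrases:* Functional data, minimax lower bound, phase transition, principal component analysis, spiked covariance model.

## 1. Introduction

A weak principal component can be invisible to principal component analysis (PCA). Suppose that $n$ Gaussian vectors in $\mathbb R^N$ have covariance $I+vv^T$, with $N/n\to\gamma\in(0,1)$. The largest sample eigenvalue leaves the bulk only if $\|v\|^2>\sqrt\gamma$, a transition found in the complex case by Baik, Ben Arous and Péché (2005). Theorem 4 of Paul (2007) shows that the same condition decides whether the sample eigenvector is asymptotically correlated with $v$.

Section 2.4 of Paul (2007) interprets this for smooth curves measured at $N$ points in isotropic noise, and points to the implications for estimating their eigenstructure. That interpretation requires as many measurements per curve as there are curves, up to a constant. It also concerns one estimator, which makes no use of smoothness. It is natural to ask how few measurements still produce a sharp transition, where the transition lies when all estimators are allowed, and whether isotropy matters.

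Sparsely observed curves have a large literature, including Yao, Müller and Wang (2005), Hall, Müller and Wang (2006) and Paul and Peng (2009). Recent convergence rates and minimax rates for eigenfunctions are given by Zhou, Wei and Yao (2022) and Yan and Yao (2026). For a common grid, Bourarach, Picard, Rivoirard and Roche (2026) obtain minimax rates and show that smoothness without spectral separation does not ensure consistency. These results determine orders of magnitude. Neither a sharp threshold nor an exact minimax constant appears to be known for PCA of sparsely observed smooth curves.

The closest sharp results concern other models. Aubin et al. (2019) and Zhang and Mondelli (2024) find thresholds and preconditioned spectral methods for fully observed rank-one matrices with a known prior. Bordenave, Coste and Nadakuditi (2023) find thresholds for spectral methods in very sparse matrix completion. For Sobolev balls in white noise, the exact constants are due to Pinsker (1980) for estimation and to Ermakov (1990) for testing.

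The observations considered here are the pairs $(T_{ip},Y_{ip})$, where

$$Y_{ip}=\sum_{\nu=1}^M f_{i\nu}v_\nu(T_{ip})+\sigma(T_{ip})Z_{ip},\qquad 1\le i\le n,\quad 1\le p\le N. \tag{1}$$

The $f_{i\nu}$ and $Z_{ip}$ are standard normal, the $T_{ip}$ are uniform on $[0,1]$, and all are independent. The functions $v_\nu$ and the measurable function $\sigma:[0,1]\to[0,1]$ are unknown. The integers $M\ge1$ and $N\ge2$ are fixed, and $n\to\infty$.

Three conclusions emerge in rank one. First, two measurements per curve already give a sharp transition. One measurement does not suffice, since the choice $\sigma^2=1-v_1^2$ then hides any signal bounded by one. Second, the critical eigenvalue equals the minimax reconstruction risk over a fixed Sobolev ball. Third, exact isotropy of the noise changes the constant, whereas isotropy up to a certain vanishing error does not.

The theorems are stated in Section 2, and the estimator is built in Section 3. Sections 4 and 5 prove the lower and upper bounds. Two propositions are proved in the appendices.

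## 2. Discussion of the Results

Let $\phi_1=1$, $\phi_{2l}(t)=\sqrt2\cos2\pi lt$ and $\phi_{2l+1}(t)=\sqrt2\sin2\pi lt$. Functions are extended periodically and identified with their coefficient sequences. Thus $V=(v_1:\cdots:v_M)$ has entries $v_{j\nu}=\langle v_\nu,\phi_j\rangle$. Write $|v(t)|^2=\sum_\nu v_\nu(t)^2$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

Fix $s>1/2$ and $R>0$, and set

$$\mathcal V=\Big\{V:\sum_{j,\nu}j^{2s}v_{j\nu}^2\le R\Big\}.$$

An estimator is a possibly randomized subspace $\widehat E\subset L^2[0,1]$ of dimension at most $M$. The loss of a subspace $E$ with projector $P_E$ is

$$L(E,V)=\|V\|_F^2-\|P_EV\|_F^2 .$$

This is the mean squared error made by projecting a new noiseless curve on $E$. Put $m=nN(N-1)$, the number of ordered pairs of measurements that share a curve, and

$$\Psi=\Psi_n=\{(4s+1)R\}^{\frac1{4s+1}}\left(\frac{4s+1}{4s+2}\cdot\frac{M^2}{m}\right)^{\frac{2s}{4s+1}}. \tag{2}$$

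### 2.1. Exact minimax risk

For $M=1$, let $\mathcal V_n=\mathcal V$. For $M\ge2$, let $\mathcal V_n=\{V\in\mathcal V:\|V\|_F^2\le r_n\}$, where $r_n$ is any sequence with $\Psi_n\le r_n\to0$.

**Theorem 1.** *In model (1),*

$$\inf_{\widehat E}\ \sup_{V\in\mathcal V_n,\ 0\le\sigma\le1}\mathbb E\,L(\widehat E,V)=(1+o(1))\Psi_n .$$

*For a suitable constant $C$, this remains true if $\sigma^2$ is restricted to take values in $[1-Cn^{-(2s-1)/(4s+1)},1]$.*

No eigenvalue is assumed to be simple or separated from the others. The restriction for $M\ge2$ excludes components of constant size, which act as additional correlated noise for the weak ones. That case is not treated here.

### 2.2. Transition for the angle

Let $M=1$ and write $v=v_1$, so that the nonzero eigenvalue is $\|v\|^2$. For $a>0$ define

$$\operatorname{ov}_n(a)=\sup_{\widehat u}\ \inf\Big\{\mathbb E\Big\langle\widehat u,\frac v{\|v\|}\Big\rangle^2:\ v\in\mathcal V,\ \|v\|^2=a\Psi_n,\ 0\le\sigma\le1\Big\},$$

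where $\widehat u$ ranges over estimators of unit norm.

**Theorem 2.** *Let $M=1$.*

(a) *If $a<1$, then $\operatorname{ov}_n(a)\to0$.*

(b) *If $a>1$, then $\liminf_n\operatorname{ov}_n(a)\ge1-1/a$.*

By (3) below, $\Psi$ is a constant multiple of $\sqrt{k/m}$, where $k$ is an effective dimension. So the threshold has the square-root form found by Paul (2007), with pairs of measurements in the role of observations. Part (a) applies to all estimators. No claim is made at $a=1$.

### 2.3. Isotropic noise

**Theorem 3.** *Let $M=1$, and let $\mathcal I_n$ be the minimax risk over $\mathcal V$ when $\sigma\equiv1$. There are absolute constants $c,C>0$ such that, for every $N\ge2$,*

$$\max\{c,\ 1-CN^{-1/3}\}\le\liminf_n\frac{\mathcal I_n}{\Psi_n}\le\limsup_n\frac{\mathcal I_n}{\Psi_n}<1 .$$

*Consequently, there is $a_0<1$ such that, for every $a>a_0$, the analogue of $\operatorname{ov}_n(a)$ with $\sigma\equiv1$ has a positive lower limit.*

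It is customary to discard the squares $Y_{ip}^2$ when estimating the covariance surface, as in Yao et al. (2005). The gain in Theorem 3 comes from these squares. A real function with the least favourable spectrum cannot have nearly constant modulus, so the squares carry information about where its energy lies. The use of marginal variances to locate a component goes back to Johnstone and Lu (2009), in a setting with sparse coefficients. The exact constant under isotropy is not determined here.

## 3. Representation of the Data and the Estimator

Put $\alpha=2s/(2s+1)$ and $\beta=4s/(4s+1)$. Define $k$ by $Rk^{-2s}=(1-\beta)\Psi$, and let

$$w_j=\{1-(j/k)^{2s}\}_+ .$$

This is the extremal profile in the testing problem of Ermakov (1990). From (2),

$$m\Psi^2=M^2k\alpha/\beta,\qquad k\asymp n^{1/(4s+1)}. \tag{3}$$

Since $s>1/2$, the quantities $k\Psi$, $n\Psi^4$ and $k^3/n$ all tend to zero at polynomial rates. Riemann sums give

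$$\sum_jw_j\sim\alpha k,\qquad\sum_jw_j^2\sim\alpha\beta k,\qquad\sum_jj^{2s}w_j\sim\alpha(1-\beta)k^{2s+1}. \tag{4}$$

Hence, for $V\in\mathcal V$,

$$\sum_{j,\nu}(1-w_j)v_{j\nu}^2\le(1-\beta)\Psi,\qquad M\Big(\frac1m\sum_jw_j^2\Big)^{1/2}\sim\beta\Psi. \tag{5}$$

### 3.1. Products and squares

Let $J=\lceil\kappa_1k\rceil$ and $D=\lceil\kappa_2k\rceil$, where the constants $\kappa_1,\kappa_2\ge1$ are chosen in Section 5.2. Divide $[0,1]$ into equal cells $I_1,\dots,I_J$. Write $\phi=(\phi_1,\dots,\phi_D)^T$, and let $U$ consist of the first $D$ rows of $V$. For the $i$th curve define

$$\Xi_i=\frac{\sum_{p\ne p'}Y_{ip}Y_{ip'}\phi(T_{ip})\phi(T_{ip'})^T}{\sqrt{N(N-1)}},\qquad 
\xi_{il}=\sqrt{\frac J{2N}}\sum_p(Y_{ip}^2-1)\mathbb I\{T_{ip}\in I_l\}.$$

Then $\mathbb E\,\Xi_i=\sqrt{N(N-1)}\,UU^T$.

Split the curves into three groups, of sizes $n_2=n_3=\lceil n/\log n\rceil$ and $n_1=n-n_2-n_3$. Put $m_1=n_1N(N-1)\sim m$ and $\gamma_n=D/m_1$, so that $\sqrt{\gamma_n}\asymp\Psi$.

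The second group is used to equalize the noise. Average $Y_{i1}^2\phi(T_{i1})\phi(T_{i1})^T$ over this group, and truncate the eigenvalues of the average to $[0,1]$. Call the result $\widehat\Theta$. Given $\widehat\Theta$, generate a centered symmetric Gaussian matrix $\mathbf G_0$ such that, for symmetric $H$,

$$\operatorname{Var}\operatorname{tr}(\mathbf G_0H)=2\operatorname{tr}H^2-2\operatorname{tr}(H\widehat\Theta H\widehat\Theta).$$

The right side is nonnegative, as is seen in an eigenbasis of $\widehat\Theta$. With sums over the first group, set

$$\mathbf S=\frac1{\sqrt{m_1}}\Big(\frac1{\sqrt{n_1}}\sum_i\Xi_i+\mathbf G_0\Big),\qquad d=\frac1{\sqrt{n_1}}\sum_i\xi_i,\qquad\Delta=\mathbf S-UU^T .$$

A GOE matrix is a centered symmetric Gaussian matrix $\mathbf G$ with $\operatorname{Var}\operatorname{tr}(\mathbf GH)=2\operatorname{tr}H^2$ for all symmetric $H$. The following result is proved in Appendix A.

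**Proposition 1.** (a) *Uniformly over $V\in\mathcal V$ and $\sigma$, one has $\mathbb E\|\Delta\|^2\le C\gamma_n$, and $\operatorname{Var}\operatorname{tr}(\Xi_1H)\le C\|H\|_F^2$ for symmetric $H$.*

(b) *Along any sequence of such parameters with $\|V\|_F\to0$, there is, on an enlarged probability space, a GOE matrix $\mathbf G$ with $\|\Delta-m_1^{-1/2}\mathbf G\|=o_P(\sqrt{\gamma_n})$.*

(c) *If also $\sigma\equiv1$, the coupling can include a standard normal vector $g\in\mathbb R^J$, independent of $\mathbf G$, with $\|d-\mathbb Ed-g\|=o_P(\sqrt J)$.*

### 3.2. Penalized eigenvectors

For a positive definite matrix $W$ and $\eta>0$, let $F_\eta(W)$ be the span of the $M$ leading eigenvectors of all the matrices

$$\mathbf S-i\eta\sqrt{\gamma_n}\,W^{-1},\qquad i=0,1,\dots,\lfloor\eta^{-2}\rfloor .$$

These are penalized principal components in the sense of Rice and Silverman (1991), computed on a grid of penalty levels.

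Let $\Pi_0$ project on the orthogonal complement of the $M$ leading eigenvectors of $\mathbf S$ itself. Weyl's inequality gives $\|\Pi_0\mathbf S\|\le\|\Delta\|$, so

$$\|\Pi_0U\|^2\le\|\Pi_0UU^T\|\le2\|\Delta\|. \tag{6}$$

The other penalty levels give the following sharper bound, proved in Appendix B.

**Proposition 2.** *For each $\epsilon\in(0,1)$ there are $\eta,c>0$ such that the following holds for all large $D$. Let $U\in\mathbb R^{D\times M}$ and $\epsilon I\preceq W\preceq I$ be deterministic. Let $b_1,\dots,b_M$ be the eigenvalues of $U^TWU$, and put $\delta^2=\operatorname{tr}W^2/m_1$. With probability at least $1-e^{-cD}$, a GOE matrix $\mathbf G$ has the property that every symmetric $\mathbf S$ with $\|\mathbf S-UU^T-m_1^{-1/2}\mathbf G\|\le\eta\sqrt{\gamma_n}$ satisfies*

$$\|P_{F_\eta(W)}U\|_F^2\ge\sum_{\nu:\,b_\nu>\delta}\Big(b_\nu-\frac{\delta^2}{b_\nu}\Big)-64M\epsilon\sqrt{\gamma_n}. \tag{7}$$

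### 3.3. The estimator

Let $W_0=\operatorname{diag}(w_1,\dots,w_D)$. Put

$$\vartheta_j=\pi\lfloor j/2\rfloor/k,\qquad q_j=4\cos\vartheta_j\,(1-\cos\vartheta_j)\in[-8,1].$$

Let $\chi$ be the step function equal to $\chi_l=\mathbb I\{d_l>0\}$ on $I_l$. Define the $D\times D$ matrices

$$B_2=\operatorname{diag}(2-q_j),\qquad B_3=I+\int_0^1\chi\,\phi\phi^T .$$

Both lie between $I$ and $10I$. For a constant $\theta\in(0,1/10]$ chosen in Section 5.2, and for $0<\epsilon\le\theta/2$, put

$$W_1=\operatorname{diag}(\max\{w_j,\epsilon\}),\qquad W_2=\tfrac12(W_0+\theta B_2),\qquad W_3=\tfrac12(W_0+\theta B_3).$$

Let $F=F_\eta(W_1)+F_\eta(W_2)+F_\eta(W_3)$, with $\eta$ from Proposition 2. Its dimension is bounded as $n\to\infty$. Only $W_1$ is needed for Theorems 1 and 2.

Finally, let $\mathbf S_3$ be the average of $\Xi_i/\sqrt{N(N-1)}$ over the third group. The estimator $\widehat E_\epsilon$ is the span of the $M$ leading eigenvectors of the compression of $\mathbf S_3$ to $F$. It uses the values of $s$, $R$ and $M$.

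The variational characterization of the leading eigenspace gives

$$L(\widehat E_\epsilon,V)\le L(F,V)+2M\|P_F(\mathbf S_3-UU^T)P_F\|.$$

The space $F$ is independent of the third group. By the variance bound in Proposition 1(a), the last term has expectation $O(n_3^{-1/2})$. Thus, uniformly in the parameters,

$$\mathbb E\,L(\widehat E_\epsilon,V)\le\mathbb E\,L(F,V)+o(\Psi). \tag{8}$$

## 4. Proof of the Lower Bounds

The argument combines a second moment calculation, as used for spiked models by Perry, Wein, Bandeira and Moitra (2018), with the chain rule for predictive distributions, as in Yang and Barron (1999).

### 4.1. The prior

Fix $a\in(0,1)$. Put $n'=\lfloor n/a\rfloor$, $m'=n'N(N-1)$, and

$$\tau_j=\frac{a\Psi}M\frac{w_j}{\sum_lw_l},\qquad\Lambda=\operatorname{diag}(\tau_j).$$

Take $v_{j\nu}=\pm\sqrt{\tau_j}$ with independent fair signs. By (3) and (4),

$$\|V\|_F^2=a\Psi,\qquad\sum_{j,\nu}j^{2s}v_{j\nu}^2\to aR,\qquad m'\sum_j\tau_j^2\to a .$$

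So $V\in\mathcal V_n$ for large $n$. By the Cauchy–Schwarz inequality, $\sup_t|v(t)|^2\le2k\Psi\to0$.

Condition the signs on the event

$$\int|v|^8\le C_0(a\Psi)^4,\qquad m'\|V^T\Lambda V\|\le\frac{1+a}2. \tag{9}$$

For a large absolute constant $C_0$, the first condition has probability at least $3/4$, by the Khintchine and Markov inequalities. The second has probability tending to one. Indeed, the diagonal entries of $m'V^T\Lambda V$ tend to $a$, and the others have mean zero and variance $O(1/k)$. The conditioned prior $\pi$ therefore has density at most 2 with respect to the original one.

Two choices of noise are used. In case $\iota=0$ take $\sigma^2=1-|v|^2$, and in case $\iota=1$ take $\sigma\equiv1$. Let $K(t,t')=\sum_\nu v_\nu(t)v_\nu(t')$. Given its design points, one curve has law $N(0,I+A)$, where

$$A_{pp'}=K(T_p,T_{p'})\quad(p\ne p'),\qquad A_{pp}=\iota|v(T_p)|^2 .$$

Note that $\|A\|_F\le\sum_p|v(T_p)|^2$, which is at most $1/2$ for large $n$. Let $P_V$ be the law of one curve together with its design, and let $P_0$ be the law with $A=0$.

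### 4.2. Divergence of the mixture

For two parameters $V,V'$, Gaussian integration gives

$$\int\frac{dP_V\,dP_{V'}}{dP_0}=\mathbb E_T\det(I-AA')^{-1/2}\le1+\tfrac12\mathbb E_T\operatorname{tr}(AA')+C\,\mathbb E_T\|A\|_F^2\|A'\|_F^2 .$$

By (9), the last term is $O(\Psi^4)=o(1/n)$. Moreover,

$$\mathbb E_T\operatorname{tr}(AA')=N(N-1)\|V^TV'\|_F^2+\iota N\int|v|^2|v'|^2,$$

and the integral is at most $\sqrt{C_0}\,\Psi^2$.

Fix $V$ satisfying (9), and let $g$ be standard normal in $\mathbb R^M$. For a column $v'_\nu$ with unconditioned signs, the inequality $\cosh x\le e^{x^2/2}$ gives

$$\mathbb Ee^{m'\|V^Tv'_\nu\|^2/2}=\mathbb Ee^{\sqrt{m'}\,g^TV^Tv'_\nu}\le\mathbb Ee^{m'g^TV^T\Lambda Vg/2}\le\Big(\frac{1-a}2\Big)^{-M/2}.$$

The unconditioned columns are independent. Let $\overline P=\int P_V^{\otimes n'}d\pi$. Kullback–Leibler divergence is at most the logarithm of the second moment of the likelihood ratio. Therefore, for large $n$,

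$$\mathrm{KL}(\overline P\,\|\,P_0^{\otimes n'})\le C_{a,M}+C\iota\,n'N\Psi^2, \tag{10}$$

where $C$ is absolute.

### 4.3. From divergence to estimation

Let $\overline K_i$ be the posterior mean of $K$ after $i$ curves. Given these curves and the next design, the next response vector has mean zero and covariance $I+\overline A$. Here $\|\overline A\|\le1/2$, and the off-diagonal entries of $\overline A$ are $\overline K_i(T_p,T_{p'})$.

The Gaussian law maximizes entropy for a given covariance. The divergence of the predictive law from $N(0,I)$ is thus at least

$$\tfrac12\{\operatorname{tr}\overline A-\log\det(I+\overline A)\}\ge\tfrac18\|\overline A\|_F^2 .$$

Since $\overline K_i$ is a martingale, $\mathbb E\|\overline K_i\|_F^2$ is nondecreasing in $i$. Keeping the last $n'-n$ terms in the chain rule gives

$$\mathrm{KL}(\overline P\,\|\,P_0^{\otimes n'})\ge\tfrac18(n'-n)N(N-1)\,\mathbb E\|\overline K_n\|_F^2 .$$

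Together with (10) and $m\Psi^2\to\infty$, this yields

$$\mathbb E\|\overline K_n\|_F^2\le\Psi^2\Big\{o(1)+\frac{C\iota}{(1-a)N}\Big\}.$$

For any estimator based on $n$ curves, it follows that

$$\mathbb E\|P_{\widehat E}V\|_F^2=\mathbb E\operatorname{tr}(P_{\widehat E}\overline K_n)\le\sqrt M\,\Psi\Big\{o(1)+\frac{C\iota}{(1-a)N}\Big\}^{1/2}. \tag{11}$$

Take $\iota=0$. Then (11) proves Theorem 2(a), and shows that the Bayes risk is at least $(a-o(1))\Psi$. Letting $a\uparrow1$ proves the lower bound in Theorem 1. The restricted version follows as well, since only variances $\sigma^2\ge1-2k\Psi$ were used.

Take $\iota=1$, $M=1$ and $a=1-N^{-1/3}$. Then (11) gives the bound $1-CN^{-1/3}$ in Theorem 3.

It remains to obtain the constant $c$ in that theorem. Keep $\iota=M=1$ and let $a$ be small. The mutual information $\mathcal J$ between $v$ and the data satisfies

$$\mathcal J\le n\int\mathrm{KL}(P_V\|P_0)\,d\pi\le n\,\mathbb E\|A\|_F^2\le CnN^2a^2\Psi^2\le Ca^2k .$$

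For a fixed unit vector $u$, the same Gaussian linearization as above gives $\int\exp\{\langle u,v\rangle^2/(4\tau_1)\}\,d\pi\le2\sqrt2$. The variational formula for divergence now gives

$$\mathbb E\langle\widehat u,v\rangle^2\le4\tau_1\{\mathcal J+\log(2\sqrt2)\}\le(Ca^3+o(1))\Psi,$$

with $C$ absolute. The Bayes risk is at least $(a-Ca^3-o(1))\Psi$, and a small absolute value of $a$ completes the proof. $\square$

## 5. Proof of the Upper Bounds

It suffices to bound the risk along an arbitrary sequence of parameters, passing to subsequences when convenient. Constants $C$ in this section do not depend on $\epsilon$. By (5) and (6),

$$L(F,V)\le(1-\beta)\Psi+2M\|\Delta\| .$$

Proposition 1(a) then shows that $L(F,V)/\Psi$ is bounded in $L^2$. In view of (8), it is enough to prove bounds on $L(F,V)$ that hold with probability tending to one.

### 5.1. Proof of Theorems 1 and 2(b)

Suppose first that $M=1$ and $\|v\|$ stays away from zero. Then (6) gives $\|\Pi_0U\|\le2\|\Delta\|/\|U\|$, so

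$$L(F,V)\le(1-\beta)\Psi+O_P(\Psi^2). \tag{12}$$

In the remaining case $\|V\|_F\to0$, and Proposition 1(b) allows Proposition 2 to be applied to $W_1$. For this matrix, (5) gives

$$\sum_\nu b_\nu\ge\|V\|_F^2-(1-\beta)\Psi,\qquad M\delta\le(\beta+C\epsilon)\Psi$$

for large $n$. Hence (7) implies that, with probability tending to one,

$$L(F,V)\le(1-\beta)\Psi+\sum_\nu\min\Big\{b_\nu,\frac{\delta^2}{b_\nu}\Big\}+C\epsilon\Psi. \tag{13}$$

Each minimum is at most $\delta$, so the right side is at most $(1+C\epsilon)\Psi$. Letting $\epsilon\downarrow0$ completes the proof of Theorem 1.

If $M=1$ and the unit vector $\widehat u$ spans $\widehat E$, then

$$\langle\widehat u,v/\|v\|\rangle^2=1-L(\widehat E,V)/\|v\|^2. \tag{14}$$

This proves Theorem 2(b). $\square$

### 5.2. Proof of Theorem 3

Let $M=1$ and $\sigma\equiv1$. Write $h=\|v\|^2$, and write $u$ for the single column of $U$. The main case is that of $h$ close to $\Psi$. The first step is a quantitative form of Matheron's triangle inequality for variograms of two-valued fields; see Lantuéjoul (2002).

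**Lemma 1.** *Every real $v\in L^2[0,1]$ satisfies $\sum_jq_jv_j^2\le4\int|v^2-h|$, where $v_j=\langle v,\phi_j\rangle$.*

**Proof.** For real $x,y,z$,

$$(x-y)(y-z)\le(x^2-y^2)_++(z^2-y^2)_+. \tag{15}$$

If the left side is positive, symmetry allows us to assume $x>y>z$ and $y\ge0$. With $r=\max\{x,|z|\}$, the left side is then at most $(r-y)(r+y)$. This proves (15).

Define

$$\omega(x)=\int\{v(t+x)-v(t)\}^2dt=2\sum_j\{1-\cos(2\pi\lfloor j/2\rfloor x)\}v_j^2 .$$

For $x=1/(2k)$,

$$\sum_jq_jv_j^2=\omega(2x)-2\omega(x)=2\int\{v(t+x)-v(t)\}\{v(t)-v(t-x)\}\,dt .$$

Apply (15), and note that $\int\{v(t\pm x)^2-v(t)^2\}_+\,dt\le\int|v^2-h|$. $\square$

For a symmetric $D\times D$ matrix $B$, put

$$\overline B=\frac{\operatorname{tr}(W_0B)}{\operatorname{tr}W_0},\qquad e(B)=\frac{u^TBu}h-\overline B .$$

Thus $e(B)$ compares the response of $B$ to $v$ with its mean response to the profile $w$.

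**Lemma 2.** *The constants $\kappa_1,\kappa_2$ and a constant $e_0\in(0,1]$ can be chosen so that, along every sequence in $\mathcal V$ with $1/2\le h/\Psi\le3/2$,*

$$\mathbb P\big(\max\{e(B_2),e(B_3)\}\ge e_0\big)\to1 .$$

*Along such a sequence, (7) also holds for the random matrix $W_3$ with probability tending to one.*

**Proof.** Since $\vartheta_j\le\pi/2$ on the support of $w$, Riemann sums give $\sum w_jq_j/\sum w_j\to q_*$ for some $q_*\in(0,1]$. Also $\|v-u\|^2\le RD^{-2s}\le\kappa_2^{-2s}h$.

*Step 1: choice of the cells.* Let $\mathcal P$ replace a function by its cell averages. Using $1-\cos x\le|x|$ and $j\le k+k^{1-2s}j^{2s}$,

$$\|v-\mathcal Pv\|^2\le\sup_{|x|\le1/J}\omega(x)\le\frac{2\pi}J\sum_jjv_j^2\le\frac{Ch}{\kappa_1}.$$

Therefore

$$\int|v^2-\mathcal P(v^2)|\le2\int|v^2-(\mathcal Pv)^2|\le Ch\kappa_1^{-1/2}.$$

Fix $\kappa_1$ so that the last bound is at most $q_*h/16$. Put $z_l=Jh^{-1}\int_{I_l}v^2$; these numbers have average one. By Lemma 1, at least one of the following holds:

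$$\text{(i)}\ \ \sum_jq_jv_j^2\le\frac{q_*h}2,\qquad\qquad\text{(ii)}\ \ \frac1J\sum_l|z_l-1|\ge\frac{q_*}{16}.$$

In case (i), directly from the definition of $B_2$,

$$e(B_2)\ge q_*/2-10\kappa_2^{-2s}-o(1). \tag{16}$$

*Step 2: the cell indicators.* One has $\mathbb Ed_l=\mu z_l$, where $\mu=h\sqrt{n_1N/(2J)}$. By (3), $\mu$ stays in a compact subset of $(0,\infty)$ that does not depend on $\kappa_2$. Take $g$ from Proposition 1(c), and put $\chi_l^*=\mathbb I\{\mu z_l+g_l>0\}$. For every $t>0$,

$$(1+z_l)|\chi_l-\chi_l^*|\le(1+z_l)\,\mathbb I\{|\mu z_l+g_l|\le t\sqrt{1+z_l}\}+t^{-2}(d_l-\mu z_l-g_l)^2 .$$

As $t\downarrow0$, the expectation of the first term on the right tends to zero uniformly in $z_l\ge0$. This follows from the bounded Gaussian density for bounded $z_l$, and from the Gaussian tail for large $z_l$. Consequently,

$$\frac1J\sum_l(1+z_l)|\chi_l-\chi_l^*|=o_P(1). \tag{17}$$

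The variables $\chi_l^*(z_l-1)$ are independent. Their variances are uniformly bounded, again by the Gaussian tail. With $\Phi$ the standard normal distribution function, (17) and Chebyshev's inequality give

$$\frac1J\sum_l\chi_l(z_l-1)=\frac1J\sum_l\{\Phi(\mu z_l)-\Phi(\mu)\}(z_l-1)+o_P(1).$$

All terms of the last sum are nonnegative. In case (ii), the indices with $|z_l-1|\ge q_*/32$ contribute at least $q_*/32$ to $J^{-1}\sum|z_l-1|$. On those indices, $|\Phi(\mu z_l)-\Phi(\mu)|$ is bounded below. The average on the right is therefore at least a constant $c_*>0$ that does not depend on $\kappa_2$.

Since $w_j$ is nonincreasing, $\sum_jw_j\phi_j(t)^2=\operatorname{tr}W_0+O(1)$ uniformly in $t$. Hence $\overline B_3=1+\int\chi+o(1)$. Also $\int|u^2-v^2|\le2\kappa_2^{-s}h$. In case (ii), it follows that

$$e(B_3)\ge c_*-4\kappa_2^{-s}-o_P(1). \tag{18}$$

Take $e_0=\min\{q_*/4,c_*/2\}$ and then $\kappa_2$ large. The first assertion follows from (16) and (18).

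*Step 3: dependence of $W_3$ on the data.* Let $c$ be the constant in Proposition 2. For small $t>0$, at most $e^{cD/2}$ binary vectors lie within Hamming distance $tJ$ of $\chi^*$. Condition on $g$, which is independent of $\mathbf G$. By a union bound, the conclusion of Proposition 2 holds for all the corresponding matrices $W_3$ with probability at least $1-e^{-cD/2}$. By (17), the observed $\chi$ is one of these vectors with probability tending to one. $\square$

To finish the proof, suppose that $|h/\Psi-1|\le\epsilon_1\le1/2$. Let $B\in\{B_2,B_3\}$ satisfy $e(B)\ge e_0$. For $W=(W_0+\theta B)/2$, put $b=u^TWu$ and $\delta^2=\operatorname{tr}W^2/m_1$. By (5),

$$2b/\Psi\ge\beta-\epsilon_1+\theta(1-\epsilon_1)(\overline B+e_0)\ge\beta+\theta\overline B+\theta e_0-3\epsilon_1 .$$

On the other hand,

$$4m_1\delta^2=\operatorname{tr}W_0^2+2\theta\overline B\operatorname{tr}W_0+\theta^2\operatorname{tr}B^2 .$$

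Using (4), (5), $\operatorname{tr}B^2\le100D$ and $\sqrt{1+x}\le1+x/2$, we obtain

$$2\delta/\Psi\le\beta+\theta\overline B+C_1\theta^2+o(1),$$

where $C_1$ depends only on $s$ and $\kappa_2$. Fix $\theta\in(0,1/10]$ with $C_1\theta\le e_0/2$, and put $\epsilon_1=\theta e_0/16$. For large $n$,

$$b-\delta^2/b\ge b-\delta\ge2\epsilon_1\Psi. \tag{19}$$

There are now four cases, and each bound below holds with probability tending to one.

1. If $h\le(1-\epsilon_1)\Psi$, then $L(F,V)\le h\le(1-\epsilon_1)\Psi$.
2. If $|h/\Psi-1|\le\epsilon_1$, then Lemma 2, (7) and (19) give $L(F,V)\le(1-\epsilon_1+C\epsilon)\Psi$.
3. If $h\ge(1+\epsilon_1)\Psi$ and $h\to0$, then $b_1\ge(\beta+\epsilon_1)\Psi$ in (13). Hence $L(F,V)\le\{1-\beta+\beta^2/(\beta+\epsilon_1)+C\epsilon\}\Psi$.
4. If $h$ stays away from zero, then (12) gives $L(F,V)\le(1-\beta+\epsilon)\Psi$.

For small $\epsilon$, all four coefficients are less than one. Thus $\limsup_n\mathcal I_n/\Psi_n<1$. The assertion about $a_0$ follows from (14). $\square$

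## Appendix A

### A.1. Two tools for Gaussian approximation

The first tool is Theorem 1.1 of Zhai (2018).

**Lemma A.1.** *Let $X_1,\dots,X_n$ be i.i.d. centered vectors in $\mathbb R^r$ with $\|X_1\|\le b$ almost surely. Then $n^{-1/2}\sum X_i$ can be coupled with a centered Gaussian vector $Z$ of the same covariance so that, for an absolute constant $C$,*

$$\Big(\mathbb E\Big\|n^{-1/2}\sum_iX_i-Z\Big\|^2\Big)^{1/2}\le\frac{Cb\sqrt r\,(1+\log n)}{\sqrt n}.$$

The second is a consequence of Jensen's inequality. If $Z_1,Z_2$ are centered Gaussian vectors with $\operatorname{Cov}Z_1\preceq\operatorname{Cov}Z_2$, then

$$\mathbb Ef(Z_1)\le\mathbb Ef(Z_2)\quad\text{for convex }f. \tag{20}$$

### A.2. Proof of Proposition 1

Put $v_\infty=\sup_t|v(t)|$. Splitting the Fourier series at any index $r$ gives

$$v_\infty\le\sqrt{2r}\,\|V\|_F+Cr^{1/2-s}.$$

So $v_\infty$ is bounded on $\mathcal V$, and tends to zero when $\|V\|_F\to0$.

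Let $(\Xi^0,\xi^0)$ be $(\Xi_1,\xi_1)$ with $Y_{1p}$ replaced by $Y^0_p=\sigma(T_{1p})Z_{1p}$. Given the design, each difference $Y_{1p}Y_{1p'}-Y_p^0Y_{p'}^0$ has second moment at most $Cv_\infty^2$. Also $\iint\{\phi(t)^TH\phi(t')\}^2=\|H\|_F^2$. Hence, for symmetric $H$ and $x\in\mathbb R^J$,

$$\mathbb E\big[\operatorname{tr}\{(\Xi_1-\Xi^0)H\}+x^T(\xi_1-\xi^0)\big]^2\le Cv_\infty^2(\|H\|_F^2+\|x\|^2). \tag{21}$$

With $\Theta=\int\sigma^2\phi\phi^T\preceq I$, direct calculation gives

$$\operatorname{Var}\operatorname{tr}(\Xi^0H)=2\operatorname{tr}(H\Theta H\Theta). \tag{22}$$

These formulas prove the variance bound in (a). If $\sigma\equiv1$, then $\xi^0$ has identity covariance, and it is uncorrelated with $\Xi^0$ by the sign symmetry of the errors.

Regard $(\Xi_i,\xi_i)$ as a vector in the Euclidean space with squared norm $\frac12\|H\|_F^2+\|x\|^2$. This space has dimension $O(D^2)$. Its standard normal vector is a pair $(\mathbf G,g)$ consisting of a GOE matrix and an independent standard normal vector.

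Multiply $(\Xi_i,\xi_i)$ by $\mathbb I\{\max_p|Y_{ip}|\le\log n\}$. The responses are conditionally Gaussian with bounded variances, so the change in $L^2$ is smaller than every power of $1/n$. It is therefore negligible both in the centered normalized sum and in the covariance. After centering, the truncated vectors have norm $O(D\log^2n)$. Lemma A.1 couples their normalized sum with a Gaussian pair $(\mathbf G',g')$, with $L^2$ error

$$O(D^2n^{-1/2}\log^3n)=o(\sqrt D).$$

The coupling can be taken independent of $(\widehat\Theta,\mathbf G_0)$.

Given $\widehat\Theta$, the matrix $\mathbf G'+\mathbf G_0$ is centered Gaussian, with covariance bounded by a constant times that of the GOE. Now (20) and $\mathbb E\|\mathbf G\|^2\le CD$ prove the rest of (a).

Suppose that $v_\infty\to0$. Before its eigenvalues are truncated, the estimator of $\Theta$ has bias at most $v_\infty^2$ in operator norm. Its stochastic error is $O_P(D/\sqrt{n_2})=o_P(1)$ in Frobenius norm. Truncation at most doubles the error in operator norm, so $\|\widehat\Theta-\Theta\|=o_P(1)$.

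By (21) and (22), the conditional covariance operator $\mathcal C$ of $\mathbf G'+\mathbf G_0$ satisfies $\|\mathcal C-I\|=o_P(1)$. Represent this matrix as $\mathcal C^{1/2}\mathbf G$, where $\mathbf G$ is conditionally a GOE matrix. By (20),

$$\mathbb E\big[\|(\mathcal C^{1/2}-I)\mathbf G\|\ \big|\ \widehat\Theta\big]\le\|\mathcal C^{1/2}-I\|\ \mathbb E\|\mathbf G\|=o_P(\sqrt D).$$

This proves (b).

If $\sigma\equiv1$, the conditional covariance of the whole pair $(\mathbf G'+\mathbf G_0,g')$ is $I+o_P(1)$. Represent the pair in the same way. Applying (20) to the operator norm of its first component and the Euclidean norm of its second proves (c). $\square$

## Appendix B

### B.1. Resolvent of a deformed GOE matrix

Write $\Gamma=\mathbf G/\sqrt D$ and $\langle H\rangle=D^{-1}\operatorname{tr}H$. The next lemma belongs to the theory of deformed Wigner matrices; see Pastur (1972) and Capitaine, Donati-Martin, Féral and Février (2011). A proof is included for the uniform form needed here.

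**Lemma B.1.** *Fix $c\in(0,1)$. Let $cI\preceq H\preceq c^{-1}I$ and $\langle H^2\rangle\le1-c$, and put $\Omega=H^{-1}+\langle H\rangle I$. There is $c_1=c_1(c)>0$ with the following property. For each $\eta>0$ there are $c_2>0$ and $D_0$, depending only on $c$ and $\eta$, such that for $D\ge D_0$ and each unit vector $y$, with probability at least $1-e^{-c_2D}$, one has $\Omega-\Gamma\succeq c_1I$ and*

$$\big|y^T\{(\Omega-\Gamma)^{-1}-H\}y\big|\le\eta,\qquad\Big|y^T\Big\{(\Omega-\Gamma)^{-2}-\frac{H^2}{1-\langle H^2\rangle}\Big\}y\Big|\le\eta .$$

**Proof.** Put $H_\zeta=(H^{-1}+\zeta I)^{-1}$ and $\lambda(\zeta)=\zeta+\langle H_\zeta\rangle$. Choose $r=r(c)\in(0,c/2)$ so that $\langle H_\zeta H_\zeta^*\rangle\le1-c/2$ for complex $|\zeta|\le r$.

On the unit sphere, the increments of $x^T\mathbf Gx$ have variance no greater than those of $2g^Tx$, where $g$ is standard normal in $\mathbb R^D$. The Sudakov–Fernique inequality orders the expected suprema, also after the same deterministic function is added to both processes (Vitale (2000)). Completing the square gives

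$$\mathbb E\max_{\|x\|=1}x^T(\Gamma-H^{-1})x\le\mathbb E\max_{\|x\|=1}\Big\{\frac{2g^Tx}{\sqrt D}-x^TH^{-1}x\Big\}\le\lambda(-r)\le\lambda(0)-\frac{cr}2 .$$

By Gaussian concentration, the event $\mathcal E=\{\Omega-\Gamma\succeq c_1I\}$, with $c_1=cr/4$, fails with exponentially small probability.

Fix $|\zeta|\le r$ with $\operatorname{Im}\zeta>0$. Then

$$\operatorname{Im}\lambda(\zeta)=(1-\langle H_\zeta H_\zeta^*\rangle)\operatorname{Im}\zeta\ge\tfrac c2\operatorname{Im}\zeta. \tag{23}$$

Let $\mathcal G_\zeta=(\lambda(\zeta)I+H^{-1}-\Gamma)^{-1}$. Gaussian integration by parts gives

$$\mathbb E[\Gamma\mathcal G_\zeta]=\mathbb E[\langle\mathcal G_\zeta\rangle\mathcal G_\zeta]+D^{-1}\mathbb E\,\mathcal G_\zeta^2 .$$

By the Gaussian Poincaré inequality, $\langle\mathcal G_\zeta\rangle$ and $y^T\mathcal G_\zeta y$ have variance $O(1/D)$. Put $\zeta'=\lambda(\zeta)-\mathbb E\langle\mathcal G_\zeta\rangle$, so that $\operatorname{Im}\zeta'\ge\operatorname{Im}\lambda(\zeta)$. It follows that

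$$\|\mathbb E\,\mathcal G_\zeta-H_{\zeta'}\|\to0,\qquad\lambda(\zeta')-\lambda(\zeta)\to0 .$$

In particular, $\operatorname{Im}\lambda(\zeta')>0$ for large $D$. The identity in (23), applied at $\zeta'$, then gives $\langle H_{\zeta'}H_{\zeta'}^*\rangle<1$. In the identity

$$\lambda(\zeta')-\lambda(\zeta)=(\zeta'-\zeta)(1-\langle H_{\zeta'}H_\zeta\rangle),$$

the last factor is thus bounded away from zero, by the Cauchy–Schwarz inequality. So $\zeta'\to\zeta$, and $f(\zeta):=y^T(\mathcal G_\zeta-H_\zeta)y$ tends to zero in probability. By conjugation, the same holds for $\operatorname{Im}\zeta<0$.

On $\mathcal E$, the function $f$ is analytic and bounded on a fixed disc about zero. Cauchy's formula and dominated convergence show that $f(0)$ and $f'(0)$ tend to zero in probability. Since $\lambda'(0)=1-\langle H^2\rangle$, these are the two required approximations. They are uniform in $H$ and $y$, since the argument applies to arbitrary sequences.

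Finally, on $\mathcal E$ the two random quadratic forms equal $y^Tf_p(\Omega-\Gamma)y$, where $f_p(x)=\max\{x,c_1\}^{-p}$ and $p=1,2$. These are $O(D^{-1/2})$-Lipschitz functions of $\mathbf G$ in Frobenius norm. Gaussian concentration about their medians gives the exponential probability bound. $\square$

### B.2. Proof of Proposition 2

Rescale so that $\gamma_n=1$. Then $\delta^2=\langle W^2\rangle\le1$ and $\|\Delta-\Gamma\|\le\eta$. Outside an exponentially unlikely event, $\|\Gamma\|\le3$, and so $\|\Delta\|\le4$. Rotate the columns $u_\nu$ of $U$ so that $U^TWU=\operatorname{diag}(b_\nu)$. Then

$$UU^TWu_\nu=b_\nu u_\nu,\qquad\|Wu_\nu\|^2\le b_\nu\le\|u_\nu\|^2\le b_\nu/\epsilon. \tag{24}$$

It suffices to show that, whenever $b_\nu>\delta$,

$$\|P_{F_\eta(W)}u_\nu\|^2\ge b_\nu-\delta^2/b_\nu-64\epsilon. \tag{25}$$

If $b_\nu\le\delta+\epsilon$, the right side is negative. If $b_\nu\ge1/\epsilon$, then (6) and (24) give $\|\Pi_0u_\nu\|^2\le64/b_\nu\le64\epsilon$, which implies (25).

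In the remaining case, take $\eta$ small and choose a grid point $b=i\eta$ in $[b_\nu,b_\nu+\eta]$. The matrix $H=W/b$ satisfies the assumptions of Lemma B.1 with a constant depending only on $\epsilon$. Below, implied constants depend only on $\epsilon$ and $M$.

Let $P$ project on the column space of $U$. Apply the lemma to an orthonormal basis of this space and to the normalized pairwise sums of its vectors. For small $\eta$, one has $\frac12c_1I\preceq\Omega-\Delta\preceq CI$. By polarization and the resolvent identity, $\mathcal R=(\Omega-\Delta)^{-1}$ satisfies

$$\|P(b\mathcal R-W)P\|=O(\eta),\qquad\Big\|P\Big(b^2\mathcal R^2-\frac{W^2}{1-\delta^2/b^2}\Big)P\Big\|=O(\eta). \tag{26}$$

For $y=b\mathcal Ru_\nu$, it follows from (24) and (26) that

$$u_\nu^Ty=b_\nu+O(\eta),\qquad\|y\|^2\le\frac{b_\nu}{1-\delta^2/b_\nu^2}+O(\eta). \tag{27}$$

Let $\Pi$ project on the orthogonal complement of the $M$ leading eigenvectors of $\mathbf S-bW^{-1}$. This matrix differs from $\mathbf S-\Omega$ by a multiple of the identity, and

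$$\Omega-\mathbf S=(\Omega-\Delta)-UU^T .$$

By interlacing, the eigenvalues of $\Omega-\mathbf S$ on the range of $\Pi$ lie in $[c_1/2,C]$. Therefore $\|\Pi UU^T\|\le2C$, however large the other columns of $U$ may be. By (24),

$$(\Omega-\mathbf S)y=(b-b_\nu)u_\nu-UU^TP(b\mathcal R-W)Pu_\nu .$$

Applying $\Pi$ and using (26) gives $\|\Pi y\|=O(\eta)$.

The vector $y'=y-\Pi y$ thus lies in $F_\eta(W)$ and also satisfies (27). Hence

$$\|P_{F_\eta(W)}u_\nu\|^2\ge\frac{(u_\nu^Ty')^2}{\|y'\|^2}\ge b_\nu-\frac{\delta^2}{b_\nu}-O(\eta).$$

For small $\eta$ this proves (25). A bounded number of events was used, each depending only on $\mathbf G$ and each failing with exponentially small probability. $\square$
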